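# The Cost of Combinatorial Non-Convexity in Nonlinear Programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

A smooth strongly convex function can be minimized to accuracy $\varepsilon$ with $O(\log\log(1/\varepsilon))$ evaluations of its first two derivatives. We ask what remains of this speed when the signs of the variables are subject to combinatorial constraints, such as complementarity or max-min conditions. These problems are regular at every feasible point. We count only evaluations of the objective, so that combinatorial subproblems are free, and we require bounds that are uniform in the dimension. For condition number $\kappa>1$ and bounded derivatives of orders $3,\dots,p+1$, we show that the optimal number of evaluations for finding an $\varepsilon$-stationary point is $\varepsilon^{-\theta+o(1)}$, where
$$\theta=2-\frac{p-1}{(p+1)\alpha-1},\qquad \alpha=\frac2\pi\arctan\sqrt\kappa .$$
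The lower bound applies to all randomized methods and uses overlapping complementarity conditions. For $p=2$ it is matched by a trust-region version of sequential quadratic programming (SQP). For disjoint complementarity pairs and $\kappa\ge44$ we obtain a weaker polynomial lower bound. As $\kappa\to\infty$, both exponents tend to the exponent $(p+1)/p$ of general smooth non-convex optimization.

## 1 Introduction

Local optimization methods are routinely applied to models in which convex ingredients are combined by logical rules. Scholtes [12] distinguishes this *combinatorial* source of non-convexity from the *analytic* source, which is negative curvature in the data. He separates the two by writing a problem as $\min\{f(x)\mid g(x)\in Z\}$, with smooth data $f,g$ and a structure set $Z$. At regular points a single multiplier decides stationarity. If strict complementarity and a second order condition hold as well, SQP converges locally quadratically. He also points out that SQP handles the combinatorics inside its subproblems, where no new derivatives are needed.

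This suggests a stronger statement. Suppose that the analytic source is absent, so that $f$ is strongly convex and $g$ is the identity. Suppose also that the subproblems can be solved globally at no cost. A quadratic objective then requires one evaluation, and one might expect any smooth objective to require about as few as it does without constraints. We show that this is false, and we determine the exponent of the true cost.

The two natural benchmarks are well understood. For unconstrained strongly convex problems, the optimal dependence of second order methods on the accuracy is $\log\log(1/\varepsilon)$ [1]. For non-convex objectives with Lipschitz $p$-th derivatives, $O(\varepsilon^{-(p+1)/p})$ evaluations suffice [2, 9], and Carmon, Duchi, Hinder and Sidford [4] showed that no method does better. Cartis, Gould and Toint [5] extended the upper bound, with a related criticality measure, to possibly non-convex constraints that are free to enforce. Recent lower bounds for first order methods on constrained problems [13] concern non-convex objectives. For complementarity constraints, the local theory of SQP has been refined in [10], and a globally convergent method is given in [11]. To our knowledge, no polynomial lower bound was known for second order methods in our setting, nor any improvement of the exponent $(p+1)/p$ for all $\kappa$.

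It turns out that every exponent between the two benchmarks occurs. The reason is that a convex quadratic function can have a long and almost flat valley on a non-convex structure set. Such a valley cannot be straight. In $N$ unit steps it covers a distance of at most $N^{\alpha+o(1)}$, and this exponent is attained.

Section 2 states the results. Section 3 constructs the valleys, and Section 4 uses them to hide information from the method, in the manner of [4]. Section 5 shows that no valley is essentially straighter than ours. In Section 6 we turn this fact into an optimal method.

## 2 Problem Statement and Main Results

We study problems of the form
$$\min\ f(z)\quad\text{s.t.}\quad z\in Z\subseteq\mathbb R^m. \tag{1}$$
The *cell* of a vector $y$ is the convex cone of all $z$ such that each $z_i$ either vanishes or has the sign of $y_i$. We call $Z$ a *sign set* if it contains the cell of each of its points.

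### 2.1 Sample Problems

The three sample structures of [12] are sign sets. These are the set $\mathbb R_-^k\times\{0\}^l$ of a standard nonlinear program, the max-min set $\{z\mid\max_j\min_{i\in N_j}z_i\le0\}$, and the complementarity set $\mathrm L^r$, where
$$\mathrm L=\{(u,v)\in\mathbb R^2\mid\min\{u,v\}=0\}.$$
Our sharp examples are products of sets of the form
$$\{(u,v)\ge0\mid \min\{u_i,v_j\}=0\ \text{ for }1\le j\le i\le N\}. \tag{2}$$

Sign sets are locally star-shaped, and every feasible point of (1) is regular because the constraint map is the identity. Let $C_Z(z)$ be the cone of feasible directions and $C_Z(z)^o$ its polar. The stationarity condition of [12] reads $-\nabla f(z)\in C_Z(z)^o$. We call $z\in Z$ *$\varepsilon$-stationary* if
$$\operatorname{dist}\big(-\nabla f(z),\,C_Z(z)^o\big)\le\varepsilon .$$
Norms are Euclidean or induced by the Euclidean norm, and $B(z,r)$ is a closed ball.

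### 2.2 Counting Evaluations

Fix $\kappa>1$ and an integer $p\ge2$. An *instance* consists of a sign set $Z$ of any dimension, a point $z^0\in Z$, and a function $f\in C^{p+1}(\mathbb R^m)$ with
$$I\preceq\nabla^2f\preceq\kappa I,\qquad \|\nabla^kf\|\le1\quad(3\le k\le p+1),\qquad f(z^0)-\min_Zf\le1. \tag{3}$$
A method is given $Z$ and $z^0$. An *evaluation* returns $f$ and its first $p$ derivatives at a point of $\mathbb R^m$ chosen by the method. All other computation is free.

Let $\mathcal N(\varepsilon)$ be the least number of evaluations with which some randomized method finds, on every instance, an $\varepsilon$-stationary point with probability at least $1/2$. Put
$$\alpha=\frac2\pi\arctan\sqrt\kappa,\qquad \theta(\beta)=2-\frac{p-1}{(p+1)\beta-1}.$$
The function $\theta$ increases from $\theta(1/2)=0$ to $\theta(1)=(p+1)/p$.

**Theorem 2.1** *For every $\kappa>1$ and $p\ge2$,*
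$$\mathcal N(\varepsilon)=\varepsilon^{-\theta(\alpha)+o(1)}\qquad(\varepsilon\to0).$$
*The upper bound holds for deterministic methods that evaluate only at feasible points. The lower bound holds even if $f\in C^\infty$ and evaluations return derivatives of all orders.*

For $p=2$, the case of SQP, the exponent equals $1$ at $\kappa=3$ and is about $1.45$ at $\kappa=100$.

**Theorem 2.2** *Let $\kappa\ge44$ and $\beta=1-\log_2(1+\sqrt{7/\kappa})$. Then $\beta>1/2$, and at least $\varepsilon^{-\theta(\beta)+o(1)}$ evaluations are needed even if $Z$ is restricted to the sets $\mathrm L^r$.*

Below, $c$ and $C$ denote positive constants that may depend on $\kappa$, $p$ and the exponents under discussion. They never depend on $N$, $\varepsilon$ or the dimension. The symbol $\asymp$ means equality up to such constants.

## 3 Flat Valleys

We need a convex quadratic function on a sign set for which a small linear force drives *every* stationary point a long way in the direction of the force.

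**Definition 3.1** *Let $1/2<\beta<1$. We say that there are valleys of exponent $\beta$ if the following holds for some $c>0$ and every sufficiently large power of two $N$. There exist a sign set $Y$, a quadratic function $q$, an affine function $w$ with $\|\nabla w\|\le2$, and a number $R\asymp N^\beta$ such that:*

1. *the eigenvalues of $\nabla^2q$ lie in $[1+c,\kappa-c]$;*
2. *if $|e|\le cR$ and $y$ is $c$-stationary for $q-ew$ on $Y$, then $|w(y)|\le2R$;*
3. *if, in addition, $|e|\ge e_0:=c^{-1}N^{1-\beta}\log N$, then $\operatorname{sign}(e)\,w(y)\ge R/2$.*

Multiplying $q$ by a constant only changes $c$ in the last two conditions. For the first condition it therefore suffices that the eigenvalues lie in a fixed positive interval whose endpoints have ratio less than $\kappa$.

### 3.1 A Valley Built on the Hilbert Matrix

In the next example, a front at position $t$ separates positive variables $u_i$ on its left from positive variables $v_j$ on its right. Both grow like a fractional power of the distance to the front. The profile is a discrete form of the kernel of fractional Brownian motion [8].

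**Proposition 3.1** *For every $\beta\in(1/2,\alpha)$ there are valleys of exponent $\beta$ with $Y$ of the form (2).*

**Proof.** Put $\nu=\beta-1/2$ and $\rho=\sin\pi\nu$. For $n\ge0$ let
$$K(n)=\frac{\rho}{\pi(n+\nu)},\qquad a_n=\frac{\Gamma(n+\nu)}{\Gamma(\nu)\,n!},\qquad A_n=a_0+\dots+a_n .$$
Then $A_0=1$, $A_1=1+\nu$, $a_n\asymp(n+1)^{\nu-1}$ and $A_n\asymp(n+1)^\nu$. In particular $a\in\ell^2$. Integrating $\sum a_nx^n=(1-x)^{-\nu}$ against $x^{k+\nu-1}$ over $(0,1)$, and using $\Gamma(\nu)\Gamma(1-\nu)=\pi/\rho$, gives
$$\sum_{n\ge0}K(k+n)\,a_n=a_k\qquad(k\ge0). \tag{4}$$

*The quadratic function.* We first allow infinitely many variables $u_i$, $i\le N$, and $v_j$, $j\ge1$. Let
$$Q=\begin{pmatrix}I&S\\S^\top&I\end{pmatrix},\qquad S_{ij}=\operatorname{sign}(j-i)\,K(|j-i|).$$
For $0<\omega<\pi$,
$$\sum_{n\ge1}\frac{\sin n\omega}{n+\nu}=\int_0^1\frac{x^\nu\sin\omega}{1-2x\cos\omega+x^2}\,dx .$$
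This lies between $0$ and its value $(\pi-\omega)/2$ for $\nu=0$. Hence $S$ is a submatrix of a convolution operator of norm at most $\rho$. The spectrum of $Q$ lies in $[1-\rho,1+\rho]$, and
$$\frac{1+\rho}{1-\rho}=\tan^2\frac{\pi\beta}2<\kappa .$$

For $0\le t\le N$ define $y^t$ by $u_i=A_{t-i}$ for $i\le t$ and $v_j=A_{j-t-1}$ for $j>t$, all other components being zero. The step $d^t=y^t-y^{t-1}$ belongs to $\ell^2$. Its components are $u_i=a_{t-i}$ for $i\le t$ and $v_j=-a_{j-t}$ for $j\ge t$. By (4),
$$(Qd^t)_{u_i}=0\ \ (i<t),\qquad (Qd^t)_{v_j}=0\ \ (j>t),\qquad (Qd^t)_{u_t}=-(Qd^t)_{v_t}=K(0). \tag{5}$$

On $y^0+\ell^2$ let
$$q(y)=\tfrac12\langle y-y^0,Q(y-y^0)\rangle+\langle\gamma,y-y^0\rangle ,$$
where $\gamma_{u_i}=-(Q(y^i-y^0))_{u_i}$ for $1\le i\le N$ and the other components of $\gamma$ vanish. The constraints (2) describe the union of the convex pieces
$$Y_t=\{(u,v)\ge0\mid u_i=0\ (i>t),\ v_j=0\ (j\le t)\},\qquad 0\le t\le N.$$
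By (5) and the choice of $\gamma$, the gradient $\nabla q(y^t)$ vanishes in all coordinates $u_i$, $i\le t$, and $v_j$, $j>t$. Thus $y^t$ minimizes $q$ on $Y_t$.

Let
$$w(y)=\frac1{\sqrt N}\Big(\sum_{-N<i\le N}u_i-\sum_{1\le j\le2N}v_j\Big)+\text{const}.$$
Then $\|\nabla w\|=2$ and $w(y^t)-w(y^{t-1})\asymp N^{\nu-1/2}$. Choose the constant so that $w(y^N)=-w(y^0)=:R$. Then $R\asymp N^\beta$.

*The response to a force.* Let $y(t,e)$ minimize $q-ew$ on $Y_t$. Strong convexity gives
$$\|y(t,e)-y^t\|\le C|e|. \tag{6}$$
We claim that, for $t<N$ and a suitable constant $C$,
$$\frac{\partial(q-ew)}{\partial v_{t+1}}\big(y(t,e)\big)\ge\nu\qquad\text{whenever } e\ge CN^{1-\beta}\log N. \tag{7}$$

Write the components of $y(t,e)$ as $u_{t-k}=A_k+U_k$ and $v_{t+1+n}=A_n-D_n$, where $k,n\ge0$. The optimality conditions are
$$U_k=\max\Big\{F_k+\sum_nK(k+n+1)D_n,\,-A_k\Big\},\qquad D_n=\min\{\varphi_n,A_n\},$$
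$$\text{where}\quad\varphi_n=F'_n+\sum_kK(k+n+1)U_k .$$
Each of the sequences $F$ and $F'$ equals $e/\sqrt N$ on an initial segment of length at least $N$ and vanishes afterwards. The right-hand sides define a contraction of $\ell^2\times\ell^2$, which preserves nonnegativity when $e\ge0$. Hence $U,D\ge0$, the maximum is attained by its first term, and $\varphi$ is nonincreasing.

The derivative in (7) equals $\varphi_0-D_0=\max\{\varphi_0-1,0\}$. Suppose it is less than $\nu$. Then $\varphi_n<A_1$ for all $n$, so that $D_n=\varphi_n$ for $n\ge1$. Two applications of (4) give
$$\sum_n\varphi_na_n=\sum_nF'_na_n+\sum_kU_ka_{k+1}\ \ge\ \sum_nF'_na_n+\sum_nD_n\big(a_n-K(n)\big).$$
Consequently
$$\frac{eA_{N-1}}{\sqrt N}\le\nu+\sum_nK(n)D_n\le C\log N+\frac{Ce}N .$$
Here we used $D_n\le2$ for $n<N^2$, and (6) with the Cauchy-Schwarz inequality for $n\ge N^2$. For large $N$ it follows that $e\le CN^{1-\beta}\log N$, which proves (7) with a larger constant. Exchanging the roles of $u$ and $v$ proves the same bound for the derivative with respect to $u_t$ when $t>0$ and $e\le-CN^{1-\beta}\log N$.

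*Reduction to finite dimension.* For $M\ge2N$, freeze the variables $u_i$, $i\le-M$, and $v_j$, $j>M$, at their values in $y^0$. The remaining variables range over a sign set $Y$ of the form (2). The restricted pieces increase with $M$, and their union is dense in $Y_t$. By strong convexity their minimizers converge to $y(t,e)$. The convergence is uniform for $|e|\le R$, because the minimizers have a common Lipschitz constant in $e$.

Fix $\delta>0$ with $\delta+4\delta/(1-\rho)<\nu$. A $\delta$-stationary point $y$ is within $\delta/(1-\rho)$ of the minimizer on every restricted piece that contains it. For large $M$ we therefore have $\|y-y(t,e)\|\le2\delta/(1-\rho)$ for each such $t$. Together with (6), this gives condition 2 when $c$ is small.

Now let $e\ge e_0$, and take the largest $t$ whose piece contains $y$. If $t<N$, then $v_{t+1}>0$, so the corresponding partial derivative at $y$ is at most $\delta$. Since $\|Q\|\le2$, this contradicts (7). Hence $t=N$, and (6) gives $w(y)\ge R/2$. For $e\le-e_0$ the same argument applies to the smallest $t$. Q.E.D.

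### 3.2 Disjoint Complementarity Pairs

With disjoint pairs we use a different valley, a variant of Nesterov's nonsmooth Chebyshev-Rosenbrock function [6]. The essential change is that the slope of the tent map is below $\sqrt2$.

**Proposition 3.2** *For $\kappa$ and $\beta$ as in Theorem 2.2 there are valleys of exponent $\beta$ with $Y=\mathrm L^{n+1}$, where $N=2^n$.*

**Proof.** Let $\tau=\sqrt{7/\kappa}<0.4$ and $\ell=1+\tau<\sqrt2$. Put $R=(2/\ell)^n=N^\beta$ and $r_j=(\ell/2)^jR$, so that $r_n=1$. For pairs $(u_j,v_j)$, $0\le j\le n$, write $t_j=u_j-v_j$ and $m_j=u_j+v_j$. Define
$$\rho_j=t_j-\ell m_{j-1}+r_j\quad(1\le j\le n),\qquad\rho_{n+1}=\ell(1-m_n),$$
$$q=\frac12\sum_{j=1}^{n+1}\rho_j^2+\frac\tau2\sum_{j=0}^n(t_j^2-m_j^2),\qquad w=t_0 .$$
The coordinates $(t,m)$ are orthonormal up to a common factor. In these coordinates the Hessian has the diagonal blocks $\tau$, $\ell+\tau^2$ and $\left(\begin{smallmatrix}\ell&-\ell\\-\ell&\ell+\tau^2\end{smallmatrix}\right)$. Its eigenvalues lie in $[\tau^2/2.2,\,3]$, and $6.6/\tau^2<\kappa$.

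On $Y$ we have $m_j=|t_j|$, so the second sum vanishes. Consider a $\tau$-stationary point of $q-ew$ and put $\rho_0=-e$. If $t_j\neq0$, then $|\operatorname{sign}(t_j)\rho_j-\ell\rho_{j+1}|\le\tau$. If $t_j=0$, then $|\rho_j|+\ell\rho_{j+1}\le\tau$. In both cases
$$|\rho_j|+1\le\ell\,(|\rho_{j+1}|+1).$$
If $\rho_{n+1}>-1$, then $|\rho_{n+1}|\le\ell$, and all $|\rho_j|$, including $|e|$, are less than $4\ell^n=4N^{1-\beta}$.

Suppose instead that $\rho_{n+1}\le-1$. We show by downward induction that $\rho_{j+1}\le-1$ and $|t_j|>r_j$. This is true for $j=n$. If it is true for $j$, then
$$\operatorname{sign}(t_j)\rho_j\le\ell\rho_{j+1}+\tau\le\rho_{j+1}.$$
For $j\ge1$ this excludes $t_j<-r_j$, which would make $\rho_j$ negative by its definition. So $t_j>r_j$, $\rho_j\le\rho_{j+1}$, and
$$\ell|t_{j-1}|=t_j+r_j-\rho_j>2r_j=\ell r_{j-1}.$$
At $j=0$ we obtain $\operatorname{sign}(e)\,t_0>R$ and $|e|=\max_j|\rho_j|$. This proves condition 3.

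In either case $\max_j|\rho_j|\le\bar\rho:=\max\{4\ell^n,|e|\}$. Downward induction, using $\ell(|t_{j-1}|-r_{j-1})=t_j-r_j-\rho_j$, gives $|t_j|-r_j\le\bar\rho/\tau$. Since $\ell^n=o(R)$, condition 2 follows. Q.E.D.

## 4 The Lower Bound

We now couple many valleys by a weak smooth term. The direction of the force on one group of valleys can be seen only after the preceding group has moved the right way. The use of such a chain is taken from [4]. We hide it by random signs, since a rotation would not respect the structure set.

**Proposition 4.1** *If there are valleys of exponent $\beta$, then at least $\varepsilon^{-\theta(\beta)+o(1)}$ evaluations are needed on products of the sets $Y$, even if evaluations return all derivatives.*

**Proof.** Fix a smooth nondecreasing function $G$ that vanishes on $(-\infty,1/4]$ and equals $1$ on $[1/2,\infty)$. Fix a smooth compactly supported function $\psi$ with $|\psi|\le3$ and $\psi(x)=x$ on $[-2,2]$. Given $T$, let $b=\lceil288\log(4T^2)\rceil$. For signs $\sigma_{ti}=\pm1$, $1\le t\le T$, $1\le i\le b$, define
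$$\eta_0=1,\qquad\eta_t(x)=\frac1b\sum_i\sigma_{ti}\psi(x_{ti}),\qquad h(x)=-b\sum_{t=1}^TG(\eta_{t-1})(\eta_t+3).$$
Then $-6bT\le h\le0$, and the first partial derivatives of $h$ are bounded by a constant.

For each $k\ge2$, the norm of $\nabla^kh$ is also bounded independently of $T$. Indeed, along a unit vector $d$ with blocks $d_t$, the first derivative of $\eta_t$ is $O(\|d_t\|/\sqrt b)$ and the higher ones are $O(\|d_t\|^2/b)$. The $t$-th term of $h$, including the factor $b$, therefore has $k$-th derivative $O(\|d_{t-1}\|^2+\|d_t\|^2)$. These bounds sum to a constant.

*The instance.* On $Z=Y^{Tb}$ let
$$F(z)=\sum_{t,i}q(z_{ti})+e_0R\,h(x),\qquad x_{ti}=w(z_{ti})/R,$$
and put $f(z)=\lambda^2F(z/\lambda)$ with $\lambda=\varepsilon/c$. Since $Z$ is a cone, $z$ is $\varepsilon$-stationary for $f$ exactly when $z/\lambda$ is $c$-stationary for $F$. Let each block of $z^0/\lambda$ be a fixed global minimizer of $q$ on $Y$.

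For $2\le k\le p+1$, the non-quadratic part of $f$ has $k$-th derivative of norm at most $C(e_0/R)(\lambda R)^{2-k}$. Moreover $e_0/R\asymp N^{1-2\beta}\log N\to0$. Hence the derivative bounds in (3) hold for large $N$ as soon as
$$CN^{1-2\beta}\log N\le(\varepsilon N^\beta)^{p-1}.$$
We can achieve this with $N=\varepsilon^{-(p-1)/((p+1)\beta-1)+o(1)}$. The initial gap is at most $6bT\lambda^2e_0R\le CbT\varepsilon^2N\log N$. For small $\varepsilon$ it is at most $1$ if
$$T=\Big\lfloor\frac1{\varepsilon^2N\log^3(1/\varepsilon)}\Big\rfloor=\varepsilon^{-\theta(\beta)+o(1)}.$$

*Stationary points.* At a $c$-stationary point of $F$, each block $z_{ti}$ is $c$-stationary for $q-e_{ti}w$, where $e_{ti}=-e_0\,\partial h/\partial x_{ti}$. We have $|e_{ti}|\le Ce_0\le cR$, so $|x_{ti}|\le2$ and $\psi'(x_{ti})=1$.

If $\eta_{t-1}\ge1/2$, then $\sigma_{ti}e_{ti}\ge e_0$ for all $i$, because the contribution of the next term of $h$ has the same sign. Condition 3 gives $\sigma_{ti}x_{ti}\ge1/2$, and hence $\eta_t\ge1/2$. By induction, every such point has $\eta_T\ge1/2$.

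*Information.* Choose the signs independently and uniformly, and fix the random choices of the method. Treat its output as one more query. Consider a simulated run in which the $k$-th query is answered using only the terms $t\le k$ of $h$, the method being continued arbitrarily if the answers become inconsistent.

The $k$-th query is then independent of the signs with $t\ge k$. By Hoeffding's inequality it has $\eta_t\ge1/4$ with probability at most $\exp(-b/288)$, for each such $t$. With probability at least $3/4$, this happens for no pair $k\le t\le T$. In that event the omitted terms vanish near each query, so the simulated run is the true run, and none of its first $T$ queries has $\eta_T\ge1/2$.

A method with fewer than $T$ evaluations thus succeeds with probability at most $1/4$ for some choice of signs. Q.E.D.

Propositions 3.2 and 4.1 prove Theorem 2.2. Propositions 3.1 and 4.1, with $\beta\uparrow\alpha$, prove the lower bound in Theorem 2.1.

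## 5 Chains of Critical Points

If $z$ minimizes $f$ on a cell, then $z_i\,\partial_if(z)=0$ for every $i$. Along a chain of such points, each variable and its multiplier are therefore functions of time with disjoint supports. This makes them nearly orthogonal in a suitable inner product, whereas strong convexity forces them to be correlated. The exponent $\alpha$ is where the two effects balance.

Fix $1/2<s<1$. Call a function on $\mathbb R$ a *path* if it is continuous, piecewise linear with finitely many pieces, and constant near each of $\pm\infty$. For scalar paths put
$$\langle x,y\rangle_s=\frac12\iint\frac{(x(\xi)-x(\zeta))(y(\xi)-y(\zeta))}{|\xi-\zeta|^{1+2s}}\,d\xi\,d\zeta,\qquad[x]^2=\langle x,x\rangle_s .$$
For vector paths we sum over the components. Let $b_s=\Gamma(s+\frac12)^2/\Gamma(2s+1)$.

We use the sharp Hardy inequality of Bogdan and Dyda [3]. For continuous $x$ with compact support in $I=(0,\infty)$ it states that
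$$b_s\int_Ix^2\,\delta^{-2s}\,d\xi\le\sin(\pi s)\,[x]^2, \tag{8}$$
where $\delta(\xi)=\xi$. In the usual normalization of the fractional Laplacian, this is the constant $\Gamma(s+\frac12)^2/\pi$.

The inequality also holds on a bounded interval $I$ if we set $1/\delta=1/d_1+1/d_2$, where $d_1,d_2$ are the distances to the endpoints. To see this for $I=(0,1)$, apply (8) on $(1,\infty)$ to the Kelvin transform $|\xi|^{2s-1}x(1/\xi)$, which has the same seminorm as $x$. The left side becomes $b_s\int x^2(\xi(1-\xi))^{-2s}d\xi$. A similar use of inversion appears in [7]. Since $1/2<s<1$, cutting off near the endpoints and near infinity extends (8) to all paths that vanish outside $I$.

**Lemma 5.1** *If scalar paths satisfy $x(\xi)y(\xi)=0$ for all $\xi$, then $|\langle x,y\rangle_s|\le\sin(\pi s)\,[x]\,[y]$.*

**Proof.** We may assume that neither path vanishes identically. The components of $\{x\ne0\}$ and $\{y\ne0\}$ are finitely many disjoint intervals $I_j\neq\mathbb R$. Let $w_j$ be the restriction of $x$ or $y$ to $I_j$, extended by zero. For $j\ne l$,
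$$|\langle w_j,w_l\rangle_s|=M_{jl}:=\iint\frac{|w_j(\xi)w_l(\zeta)|}{|\xi-\zeta|^{1+2s}}\,d\xi\,d\zeta .$$

Define $\delta$ on each $I_j$ as above, with $1/\infty=0$. Let $\phi=\delta^{s-1/2}$ on these intervals and $\phi=0$ elsewhere. At a point outside $I_j$ whose distance from $I_j$ is $r$, we have $\phi\le r^{s-1/2}$. Hence, for $\xi\in I_j$,
$$\int_{\mathbb R\setminus I_j}\frac{\phi(\zeta)\,d\zeta}{|\xi-\zeta|^{1+2s}}\le\sum_{k=1,2}\int_0^\infty\frac{r^{s-1/2}\,dr}{(r+d_k)^{1+2s}}=b_s\sum_{k=1,2}d_k^{-s-1/2}\le b_s\,\delta(\xi)^{-s-1/2}.$$
The last step uses $s+1/2\ge1$. Now insert
$$2|w_j(\xi)w_l(\zeta)|\le w_j(\xi)^2\frac{\phi(\zeta)}{\phi(\xi)}+w_l(\zeta)^2\frac{\phi(\xi)}{\phi(\zeta)}$$
into $M_{jl}$ and apply (8). Summing over ordered pairs gives
$$\sum_{j\ne l}M_{jl}\le b_s\sum_j\int w_j^2\,\delta^{-2s}\le\sin(\pi s)\sum_j[w_j]^2 .$$

Let $M'$ be the part of the left side in which both intervals belong to the same path. The remaining part is at least $2|\langle x,y\rangle_s|$, and $\sum_j[w_j]^2\le[x]^2+[y]^2+M'$. Therefore
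$$2|\langle x,y\rangle_s|\le\sin(\pi s)\big([x]^2+[y]^2\big).$$
Replacing $(x,y)$ by $(\lambda x,y/\lambda)$ and optimizing over $\lambda$ completes the proof. Q.E.D.

**Proposition 5.1** *Let $\alpha<s<1$, and let $Q$ be symmetric with $I\preceq Q\preceq\kappa I$. Suppose that $z^t,g^t\in\mathbb R^m$, $0\le t\le N$, satisfy*
$$z^t_ig^t_i=0\ \text{ for all }i,\qquad\|z^{t+1}-z^t\|\le1,\qquad\|g^t-g^0-Q(z^t-z^0)\|\le1 .$$
*Then $\|z^N-z^0\|\le CN^s$, where $C$ depends only on $\kappa$ and $s$.*

**Proof.** We interpolate each pair $(z_i,g_i)$ within the union of the two coordinate axes. If its values at $t$ and $t+1$ lie on a common axis, join them linearly. Otherwise pass linearly through the origin at time $t+1/2$. In the latter case the two nonzero entries are, up to sign, the increments of $z_i$ and $g_i$. Extend the result by constants outside $[0,N]$.

This gives vector paths $z,g$ with $z_ig_i\equiv0$ and with Lipschitz constants at most $C$. The path $E=g-g^0-Q(z-z^0)$ is bounded by $C$, has Lipschitz constant at most $C$, and is constant on either side of $[0,N]$. Thus $[E]^2\le CN$.

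Lemma 5.1 and the Cauchy-Schwarz inequality give $\langle z,g\rangle_s\le\sin(\pi s)[z][g]$. Hence
$$\langle z,Qz\rangle_s\le\sin(\pi s)\,[z][Qz]+2[z][E].$$
On the other hand, $(Q-I)(\kappa I-Q)\succeq0$ yields Kantorovich's inequality
$$\langle z,Qz\rangle_s\ge\frac{\kappa[z]^2+[Qz]^2}{1+\kappa}\ge\frac{2\sqrt\kappa}{1+\kappa}[z][Qz]=\sin(\pi\alpha)\,[z][Qz].$$
Since $\sin\pi\alpha>\sin\pi s$, we obtain $[z]\le[Qz]\le C[E]\le C\sqrt N$.

Finally, apply the fractional Morrey inequality $|x(N)-x(0)|\le C_sN^{s-1/2}[x]$ to the component of $z$ in the direction $z^N-z^0$. Q.E.D.

## 6 An Optimal Trust-Region SQP Method

Let $P_y$ be the Taylor polynomial of $f$ of order $p$ at $y$. On $B(y,r)$ its error is at most $r^{p+1}$, and the error of its gradient is at most $r^p$. A *round* with parameters $(r,E)$ proceeds from a feasible point $y$ as follows:

1. Evaluate $f$ at $y$ and minimize $P_y$ globally on $Z\cap B(y,r)$.
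2. If the predicted decrease exceeds $3E/4$, replace $y$ by the minimizer and return to step 1. Otherwise stop.

For $p=2$, step 1 is the SQP subproblem of [12] with a trust region. If $4r^{p+1}\le E$, every move lowers $f$ by more than $E/2$. The final point $y$ is then *$(r,E)$-flat*, by which we mean that $f\ge f(y)-E$ on $Z\cap B(y,r)$.

The next lemma shows that the tolerance $E$ can be reduced faster than the radius, at a bounded cost per round.

**Lemma 6.1** *For every $s\in(\alpha,1)$ there is an integer $n\ge2$ with the following property. Suppose that $x\in Z$ is $(r,E)$-flat, put $r'=r/n^s$ and $E'=E/n$, and assume*
$$r^2\le r',\qquad E\le r'^2,\qquad 4r'^{\,p+1}\le E'.$$
*Then a round with parameters $(r',E')$ started at $x$ makes fewer than $2n$ moves.*

**Proof.** Choose $s'\in(\alpha,s)$, let $C$ be the constant of Proposition 5.1 for $s'$, and take $n$ with $5C(2n)^{s'}+7\le n^s$. Suppose the round produces points $y^0=x,y^1,\dots,y^{2n}$. Then $f(y^{2n})<f(x)-E$. We obtain a contradiction by showing that all these points lie in $B(x,r-3r')$.

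Assume this for $y^0,\dots,y^{t-1}$. Then $y^0,\dots,y^t$ lie in $B(x,r-2r')$. For $k\le t$, let $\hat y^k$ minimize $f$ on the cell of $y^k$. If $\|\hat y^k-y^k\|\ge2r'$, then by strong convexity a move of length $2r'$ from $y^k$ towards $\hat y^k$ lowers $f$ by at least $2r'^2>E$. This contradicts the flatness of $x$.

The points $\hat y^k$ therefore lie in $B(x,r)$, and consecutive ones are at most $5r'$ apart. They are complementary to the gradients $g^k=\nabla f(\hat y^k)$. With $Q=\nabla^2f(x)$, the bound on the third derivative gives
$$\|g^k-g^0-Q(\hat y^k-\hat y^0)\|\le r^2\le r'.$$
Proposition 5.1, applied in units of $5r'$, yields
$$\|y^t-x\|\le\big(5C(2n)^{s'}+4\big)r'\le r-3r'.$$
This completes the induction. Q.E.D.

**Proposition 6.1** *For every $s\in(\alpha,1)$ there is a deterministic method that finds an $\varepsilon$-stationary point with $O(\varepsilon^{-\theta(s)})$ evaluations, all at feasible points.*

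**Proof.** With $n$ from Lemma 6.1, put
$$r_j=n^{sj}\,\varepsilon/3,\qquad E_j=n^{j-1}(\varepsilon/3)^2 .$$
The ratio $r_j^{p+1}/E_j$ increases geometrically with $j$. For small $\varepsilon$, let $J\ge0$ be the largest index with $4r_J^{p+1}\le E_J$. Then
$$n^J\asymp\varepsilon^{-(p-1)/((p+1)s-1)},\qquad E_J\asymp\varepsilon^{\theta(s)},$$
and in particular $r_J\to0$ as $\varepsilon\to0$.

Starting from $z^0$, perform rounds with parameters $(r_j,E_j)$ for $j=J,J-1,\dots,0$. The first round makes at most $2/E_J$ moves. Lemma 6.1 applies to each later round, because $E_{j+1}\le r_j^2$ and, for small $\varepsilon$, $r_{j+1}^2\le r_j$. The total number of evaluations is $O(1/E_J+nJ)=O(\varepsilon^{-\theta(s)})$.

The last point $x$ is $(r_0,E_0)$-flat. Let $z$ minimize $P_x(z)+\|z-x\|^2$ on $Z\cap B(x,r_0)$. Then $\|z-x\|^2\le5E_0/4<r_0^2$, so the ball constraint is inactive and
$$-\nabla P_x(z)-2(z-x)\in C_Z(z)^o.$$
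The distance from $-\nabla f(z)$ to $C_Z(z)^o$ is thus at most $2r_0+r_0^p\le\varepsilon$. Q.E.D.

Letting $s\downarrow\alpha$ completes the proof of Theorem 2.1.

### 6.1 Scope of the Results

The lower bounds do not conflict with local quadratic convergence, which concerns a fixed problem and a sufficiently good starting point. They show that regularity, convex data and free global solution of the subproblems do not turn it into a guarantee that is uniform in the problem size. The dimension of our examples grows as $\varepsilon$ decreases. This is necessary, since in a fixed dimension one can minimize on every cell separately.

The upper bound counts evaluations only, and its subproblems may be computationally hard. The exponent $\theta(\alpha)$ is exact for the class of all sign sets. For disjoint complementarity pairs, our lower and upper exponents differ by $O(\kappa^{-1/2})$ as $\kappa\to\infty$, and we have not determined the exact value.
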